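# A SQUARE-ROOT GAP BETWEEN INTEGER MULTIFLOWS AND MULTICUTS IN SPARSE GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bentz [Disjoint paths in sparse graphs, Discrete Applied Mathematics 157 (2009)] proved that, in an undirected graph with cyclomatic number $\gamma$, the minimum multicut is at most $2(\gamma+1)$ times the maximum integer multiflow. We replace this factor by $O(\sqrt{r+1})$, where $r\le\gamma$ is the size of a smallest feedback vertex set. The bound holds for arbitrary positive integer capacities and is achieved by a deterministic polynomial-time algorithm. It is optimal up to a constant factor, in terms of both $r$ and $\gamma$. For unit capacities, that is, for the maximum edge-disjoint paths problem, we also give a randomized exact algorithm running in time $8^{\gamma}n^{O(1)}$.

## 1 Introduction

This paper is concerned with integer multiflows and multicuts in undirected graphs that are close to forests. We ask how far apart the two optima can be, and how quickly edge-disjoint paths can be packed optimally.

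An instance consists of an undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, positive integer capacities $c(e)$, and a set $\mathcal N$ of *nets* $(s_i,s'_i)$, each formed by two distinct *terminals*. A *net path* is an elementary path joining the two terminals of a net. In the *maximum integer multiflow problem* (MaxIMF), we look for as many net paths as possible, repetitions allowed, such that each edge $e$ lies on at most $c(e)$ of them. The case of unit capacities is the *maximum edge-disjoint paths problem* (MaxEDP). In the *minimum multicut problem* (MinMC), we look for a set of edges of least total capacity that meets every net path.

The linear relaxations of MaxIMF and MinMC are dual to each other. A bound on the ratio between the two integer optima therefore bounds both integrality gaps.

Garg, Vazirani and Yannakakis [13] showed that, in trees, this ratio is at most 2 and MaxEDP is polynomial-time solvable. Bentz [2] extended both results to graphs with cyclomatic number $\gamma$. He bounded the ratio by $2(\gamma+1)$, and he reduced MaxEDP to $O((2^\gamma|\mathcal N|+1)^\gamma)$ instances on forests. He left open whether $2(\gamma+1)$ is tight, and whether MaxEDP is fixed-parameter tractable in $\gamma$ alone.

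Several bounds are known on the integrality gap of MaxEDP, usually for the variant in which each net is routed at most once. Chekuri, Khanna and Shepherd [5] proved $O(\sqrt n)$. Ene, Mnich, Pilipczuk and Risteski [8] proved $O(w^3)$ for tree-width $w$. The work closest to ours is that of Fleszar, Mnich and Spoerhase [9], who obtained $O(\sqrt r\log(r|\mathcal N|))$ for graphs with a feedback vertex set of size $r$.

To compare an integer multiflow with a multicut, one can multiply such a bound by the integrality gap of MinMC, which is $O(\log|\mathcal N|)$ [12] and $O(\log w)$ [10]. This adds a further logarithmic factor. Obata [17] compared the two integer optima directly, for instances in which every multicut takes a given fraction of the total capacity.

As for exact algorithms, Ganian and Ordyniak [11] gave a kernel of size linear in $\gamma$ for deciding whether *all* the nets can be routed on edge-disjoint paths. Lampis and Vasilakis [15] solved the maximization problem for *vertex*-disjoint paths in time $2^{O(\gamma)}n^{O(1)}$. Neither result covers MaxEDP.

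Our main result (Theorem 1) is that the ratio between the optima of MinMC and MaxIMF is $O(\sqrt{r+1})$, and that solutions achieving this ratio can be computed in deterministic polynomial time. Since $r\le\min(\gamma,n)$, it has three consequences:

- The bound $2(\gamma+1)$ of [2] drops to $O(\sqrt{\gamma+1})$.
- The logarithmic factor of [9] disappears.
- The $O(\sqrt n)$ bound of [5] holds even against the minimum multicut.

All three bounds are tight up to constant factors. Our second result (Theorem 2) is a randomized algorithm solving MaxEDP in time $8^\gamma n^{O(1)}$. It answers Bentz's question on fixed-parameter tractability, provided randomization is allowed.

Section 2 fixes the notation, and Section 3 gives two ways of rounding a fractional multicut. Section 4 proves the main result. Section 5 describes the exact algorithm and does not depend on Sections 3 and 4.

## 2 Preliminaries

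### 2.1 Notation and known results

The *cyclomatic number* $\gamma(G)$ is the least number of edges whose removal leaves a forest; it equals $m-n+1$ when $G$ is connected. A *feedback vertex set* is a set of vertices whose removal leaves a forest, and $r(G)$ denotes the least size of such a set. Clearly $r(G)\le\gamma(G)$. A feedback vertex set of size at most $2r(G)$ can be found in polynomial time [1].

We write $\|F\|$ and $\|C\|$ for the values of a multiflow $F$ and a multicut $C$. An induced subgraph $H$ inherits the nets whose two terminals lie in $H$.

A *fractional multiflow* $f$ gives weights $f_P\ge0$ to the net paths, with total weight at most $c(e)$ on each edge $e$. A *fractional multicut* $x$ gives lengths $x(e)\ge0$ to the edges, so that each net path $P$ has length $x(P)\ge1$. Their values are $\|f\|=\sum_Pf_P$ and $\|x\|=\sum_ec(e)x(e)$, and their common optimum in $H$ is denoted by $LP(H)$. An optimal $x$, and an optimal $f$ using at most $m$ paths, can be computed in polynomial time.

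We use two results of [13] on forests:

- An integer multiflow $F$ and a multicut $C$ with $\|C\|\le2\|F\|$ can be computed in polynomial time.
- MaxEDP can be solved in polynomial time.

### 2.2 Light graphs and critical edges

Let $H$ be a graph with edge lengths $x$. For a vertex or vertex set $A$, let $B(A,t)$ be the set of vertices at distance at most $t$ from $A$. For a vertex set $X$, let $\delta(X)$ be the set of edges with exactly one end in $X$. Let $\mathrm{vol}(X)$ be the sum of $c(e)x(e)$ over the edges with at least one end in $X$. We call $H$ *$\beta$-light* if $\mathrm{vol}(B(v,1/4))\le\beta$ for every vertex $v$.

Now let $R$ be a feedback vertex set of $H$, and root each tree of $H-R$. For an elementary path $P$, each component of $P-R$ has a *top* vertex, the one closest to the root. An edge $e$ of $P$ is *critical* for $P$ in either of two cases:

- $e$ has an end in $R$;
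- $e$ lies in a component of $P-R$, and every edge between $e$ and the top of that component has capacity greater than $c(e)$.

## 3 Two simple multicut algorithms

In Sections 3 and 4, we fix a feedback vertex set $R$ of $G$ of size $r\ge1$, and put $\ell=\lceil\ln(r+1)\rceil$. In the present section, $H$ is an induced subgraph of $G$, and $x$ is a fractional multicut of $H$ with $\|x\|\le L$, where $L>0$.

We begin with the region-growing lemma of [12], in the form that we need.

**Lemma 1.** *Given a nonempty vertex set $A$ and numbers $\rho,\sigma>0$, one can find in polynomial time a set $X=B(A,t)$, with $0\le t<\rho$, such that*
$$c(\delta(X))\le\frac1\rho\,\ln\Big(1+\frac L\sigma\Big)\,\big(\sigma+\mathrm{vol}(X)\big).$$

*Proof.* Let $g(t)=\sigma+\int_0^tc(\delta(B(A,u)))\,du$. An edge $e$ belongs to $\delta(B(A,u))$ for $u$ in an interval of length at most $x(e)$. Hence $g(t)\le\sigma+\mathrm{vol}(B(A,t))\le\sigma+L$.

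If no $t<\rho$ were suitable, we would have $g'/g>\rho^{-1}\ln(1+L/\sigma)$ at all but finitely many points of $[0,\rho)$. Integrating would give $g(\rho)>\sigma+L$, a contradiction. There are at most $n$ distinct balls to try. □

To *carve around $A$ with radius $\rho$ and seed $\sigma$* is to apply Lemma 1 in the current graph, cut the edges of $\delta(X)$, and delete the *region* $X$. We shall use two facts about a sequence of carvings.

First, the volumes of the regions add up to at most $L$, because an edge is deleted as soon as it is counted.

Second, suppose that no region contains both terminals of a net. Then the cut edges, together with any multicut of the remaining graph, form a multicut of $H$. Indeed, a net path that meets some region uses an edge leaving the earliest carved region that it meets.

**Lemma 2.** *In polynomial time, one can find disjoint vertex sets, called zones, that cover $R\cap V(H)$ and have diameter at most $1/16$ in $H$, such that the edges leaving the zones have total capacity at most $64L\ell$. One can also find a multicut of $H$ of value at most $66L\ell$.*

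*Proof.* While a vertex of $R$ remains, carve around it with radius $1/32$ and seed $L/r$. The zones are the resulting regions. There are at most $r$ of them, so the capacity cut is at most $32\ell(L+L)$.

No zone contains both terminals of a net. What remains is a forest, in which [13] gives a multicut of value at most $2L$. □

The second algorithm loses only the logarithm of the number of disjoint net paths. It refines the bound of Günlük [14], which is logarithmic in the size of a vertex cover of the nets.

**Lemma 3.** *Given an integer $\varphi\ge1$, one can find in polynomial time either $\varphi$ vertex-disjoint net paths of $H$, or a multicut of $H$ of value at most $8L\ln(2\varphi+1)$.*

*Proof.* While the current graph contains a net path, we perform the following round. Take a net path $P$ that is shortest over all nets, and let $D\ge1$ be its length. Let $A_1$ consist of the vertices at distance at most $D/2$ along $P$ from its source, and let $A_2$ consist of the other vertices of $P$. Carve around $A_1$, and then around what is left of $A_2$, if anything. Both carvings use radius $1/4$ and seed $L/(2\varphi)$.

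At the start of the round, any two vertices of the same region were at distance less than $D/2+1/2\le D$. By the choice of $P$, they do not form a net.

Each round deletes all the vertices of its path, so the chosen paths are vertex-disjoint. If we reach $\varphi$ paths, we return them. Otherwise there are fewer than $2\varphi$ regions, and the cut edges form a multicut of value at most $4\ln(1+2\varphi)(L+L)$. □

## 4 Graphs with a small feedback vertex set

The proof of the main result rests on a trade-off. Carving around a ball of large volume is cheap. If there is no such ball, a random sample of flow paths sends few paths through each zone. We may then identify well-connected vertices of $R$ inside each zone, and this makes the flow easier to round.

### 4.1 Two lemmas on routing

The first lemma shows that capacities need only be checked on critical edges. Similar checks are used for rounding flows on paths and trees in [4, 6]. The idea of measuring a path by its number of feedback vertices comes from [9].

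A family of paths *overloads* an edge $e$ if more than $c(e)$ of its members use $e$.

**Lemma 4.** *Let $R'$ be a feedback vertex set of a capacitated multigraph.*

*(i) An elementary path with $k$ vertices in $R'$ has at most $4k+2$ critical edges of any given capacity.*

*(ii) If a family of elementary paths overloads some edge, then it overloads an edge that is critical for one of its members.*

*Proof.* (i) At most $2k$ edges of the path have an end in $R'$. The rest of the path has at most $k+1$ components, each made of at most two branches descending from its top. Along a branch, the capacities of the critical edges strictly decrease.

(ii) We may assume that every overloaded edge lies in the forest. Take an overloaded edge $e$ with no overloaded edge above it, and suppose that it is critical for no member. Then every member using $e$ continues upwards to an edge of capacity at most $c(e)$. All these members therefore use the lowest edge $e'$ above $e$ with $c(e')\le c(e)$. Thus $e'$ is overloaded, a contradiction. □

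The second lemma undoes the identification of two vertices. When we identify vertices, we delete loops and keep parallel edges. The proof is a proposal process, in the spirit of the stable-matching argument of Conforti, Hassin and Ravi [7].

**Lemma 5.** *Let $H$ be a multigraph, and let $Z$ be a vertex set that does not contain both terminals of any net. Suppose that two distinct vertices $a,b\in Z$ are joined by $2j$ edge-disjoint paths of $H[Z]$. Let $P_1,\dots,P_k$ be edge-disjoint net paths in the graph obtained by identifying $a$ and $b$, at most $j$ of which meet $Z$.*

*Then one can find in polynomial time edge-disjoint paths of $H$ for the same nets. The $i$th path equals $P_i$ if $P_i$ avoids $Z$, and otherwise uses only edges of $P_i$ and of $H[Z]$.*

*Proof.* Let $Q_1,\dots,Q_{2j}$ be edge-disjoint elementary paths of $H[Z]$, directed from $b$ to $a$. Each $Q_h$ has a *tail*, which is a subpath ending at $a$. Initially the tail is the whole of $Q_h$, and $Q_h$ is *unused*.

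Read in $H$, a path $P_i$ is a sequence of steps from one terminal to the other. Each step is an edge, except possibly for one jump between $a$ and $b$. For each $P_i$ that meets $Z$, we place a token at each of its two terminals. These two tokens move towards each other along $P_i$.

A token may *hold* one of the paths $Q_h$. It is *active* if it holds no path and at least one step separates it from its partner. While there is an active token, we apply to it the first of the following rules that fits.

1. If the token stands at $a$ or $b$, it takes an unused $Q_h$, whose tail is made to start at the token's vertex.
2. If its next edge belongs to no tail, it traverses that edge.
3. Otherwise its next edge $e$ belongs to the tail of some $Q_h$. Let $z$ be the end of $e$ that is nearer to $a$ along $Q_h$. The token traverses $e$, unless it already stands at $z$. The tail is shortened so that it starts at $z$. The token takes $Q_h$, and the previous holder, if any, is released.

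Once a path $Q_h$ has been taken, it always has exactly one holder, which stands at the first vertex of its tail. There are at most $2j$ tokens and an active token holds nothing, so Rule 1 always finds an unused path. Because of Rule 1, no token ever makes a jump. Moreover, no tail ever contains a traversed edge. Each move takes an unused path, traverses a new edge or shortens a tail, so the process ends after polynomially many moves.

Consider the two tokens of $P_i$ at the end. If no step separates them, then $P_i$ is a path of $H$ whose edges have all been traversed, and we keep it. Otherwise both tokens hold paths. We join each terminal to $a$ by the edges that its token has traversed, followed by the tail that it holds.

Traversed edges and tails are disjoint, so the resulting walks are edge-disjoint. They are also edge-disjoint from the paths that avoid $Z$. We extract an elementary path from each walk. □

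### 4.2 Routing in light graphs

Let $\kappa=40000$. We make no attempt to optimize the constants.

**Lemma 6.** *Let $L,\beta>0$, and let $H$ be an induced subgraph of $G$ with a fractional multicut $x$ such that $\|x\|\le L$. Suppose that $H$ is $\beta$-light for $x$ and that $LP(H)\ge L/2$. Then $H$ has an integer multiflow of value at least*
$$\frac1\kappa\min\left\{\frac L\ell,\ \frac{L^2}r,\ \sqrt{\frac{L^3}{r\beta}}\right\}.$$
*It can be found deterministically, in time polynomial in the input size, $L$ and $\beta$.*

*Proof.* Put $\theta=\min\{1/\ell,\ L/r,\ \sqrt{L/(r\beta)}\}$. Choose a rational $p$ with $\theta/10000\le p\le\theta/5000$, and let $j=1+\lfloor1088\,p\beta\rfloor$. It suffices to route $pL/4$ paths.

Let $f$ be an optimal fractional multiflow of $H$, so that $L/2\le\|f\|\le L$. By listing a path several times if necessary, we write $f$ as a family of at most $m+L$ paths with weights $f_P\le1$. We also compute the zones of Lemma 2.

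*Step 1: paths that share a zone.* Call two members of the family *close* if some zone meets both. We claim that
$$\sum_{(P,Q)\text{ close}}f_Pf_Q\le136\,\beta L,\tag{1}$$
where the sum runs over ordered pairs.

Fix a vertex $v$, and let $Q$ be a net path that meets $B(v,1/8)$. Either $Q$ leaves $B(v,1/4)$, or it stays inside this ball and has length at least 1. In both cases, the edges of $Q$ having an end in $B(v,1/4)$ have total length at least $1/8$. Since $H$ is $\beta$-light, the paths meeting $B(v,1/8)$ have total weight at most $8\beta$.

On a member $P$, we can mark at most $16x(P)+1\le17x(P)$ vertices so that every vertex of $P$ is within distance $1/16$ of a marked one. A path close to $P$ passes within distance $1/8$ of a marked vertex. The paths close to $P$ therefore have total weight at most $136\beta\,x(P)$. Since $\sum_Pf_P\,x(P)\le\|x\|\le L$, inequality (1) follows.

*Step 2: identifying vertices.* View an edge $e$ as $c(e)$ parallel edges. As long as some zone contains two vertices of $R$ joined by $2j$ edge-disjoint paths inside that zone, identify them. The merged vertex counts as a vertex of $R$ and of that zone.

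Let $H'$ be the final capacitated multigraph, and let $R'$ be the image of $R\cap V(H)$. Then $H'-R'=H-R$ is a forest. The terminals of a net remain distinct, because they lie in no common zone.

Each member $P$ becomes a walk in $H'$, from which we extract an elementary path $P'$. The paths $P'$, with weights $f_P$, respect the capacities. Let $k(P)$ be the number of vertices of $R'$ on $P'$.

We build an edge set $E_0$ as follows. Start with the edges that leave zones. As long as two vertices of $R'$ are connected inside a zone without using $E_0$, add to $E_0$ a minimum cut separating them inside that zone. By Menger's theorem, this cut has capacity less than $2j$. Each addition increases the number of components that meet $R'$, so there are at most $r$ additions. Thus $c(E_0)\le64L\ell+2jr$.

Every path between two distinct vertices of $R'$ uses an edge of $E_0$. Hence $k(P)\le1+|E(P')\cap E_0|$, and
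$$\Lambda:=\sum_Pf_P\,(4k(P)+2)\le6L+4c(E_0)\le262L\ell+8r+8704\,p\beta r.$$
By the choice of $p$,
$$p\Lambda\le\Big(\frac{270}{5000}+\frac{8704}{5000^2}\Big)L\le\frac L{16}.\tag{2}$$

*Step 3: sampling.* Form a random subfamily $\mathcal S$ by taking each member $P$ independently with probability $pf_P$. We count two kinds of conflict:

- $Y_1$ is the number of pairs $(P,e)$ such that $P\in\mathcal S$, the edge $e$ is critical for $P'$, and $e$ is overloaded by the paths $Q'$ with $Q\in\mathcal S$.
- $Y_2$ is the number of ordered pairs of distinct close members of $\mathcal S$.

Condition on $P\in\mathcal S$. An edge of $P'$ of capacity $u$ is overloaded only if $u$ other sampled paths use it. The sampling probabilities of the paths through this edge sum to at most $pu$. The event therefore has probability at most
$$\frac{(pu)^u}{u!}\le p\,(3p)^{u-1},$$
where we used $u^u/u!\le3^{u-1}$. The sum of these bounds over $u\ge1$ is at most $2p$. Lemma 4(i) and (2) now give
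$$\mathbb E[Y_1]\le2p^2\Lambda\le pL/8.$$
By (1) and the choice of $j$,
$$\mathbb E[Y_2/j]\le136\,p^2\beta L/j\le pL/8.$$
Since $\mathbb E|\mathcal S|\ge pL/2$, the variable $Y=|\mathcal S|-Y_1-Y_2/j$ has expectation at least $pL/4$.

The method of conditional expectations yields a subfamily with $Y\ge pL/4$. It runs in polynomial time, because it only requires distributions of sums of independent 0–1 variables, which are computed by dynamic programming.

From this subfamily, remove simultaneously every member that occurs in a pair counted by $Y_1$, and every member that is close to at least $j$ others. At least $Y$ members survive. By Lemma 4(ii), their paths $P'$ overload no edge of $H'$. Moreover, each zone is met by at most $j$ of them.

*Step 4: returning to $H$.* View edges as bundles of parallel edges again, so that the surviving paths become edge-disjoint. Only the copies actually used need to be written down. Undo the identifications in reverse order, applying Lemma 5 to the relevant zone each time.

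A rerouted path meets no zone that it did not meet before. Each zone is therefore still met by at most $j$ paths, and Lemma 5 remains applicable. We end with at least $pL/4$ net paths that respect the capacities of $H$. □

### 4.3 Bounding the gap between MinMC and MaxIMF

**Lemma 7.** *Given an integer $\varphi\ge1$, one can find in polynomial time either an integer multiflow of $G$ of value at least $\varphi$, or a multicut of $G$ of value $O(\varphi\sqrt r)$.*

*Proof.* Put $U=\kappa\varphi\sqrt r$. The algorithm proceeds in stages, starting with $H=G$. In each stage, it computes $L=LP(H)$ and an optimal fractional multicut $x$ of $H$. If $L=0$, then $H$ has no net path and the algorithm stops. Otherwise it follows the first case that applies.

1. If $L\le\kappa\varphi\ell$, Lemma 2 gives a multicut of $H$ of value at most $66\kappa\varphi\ell^2=O(\varphi\sqrt r)$. Stop.
2. If $L^2\le\kappa\varphi r$, apply Lemma 3. It gives either $\varphi$ disjoint net paths, or a multicut of $H$ of value at most $8\sqrt{\kappa\varphi r}\,\ln(2\varphi+1)=O(\varphi\sqrt r)$. Stop.
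3. If $L>2m$, round down an optimal fractional multiflow that uses at most $m$ paths. The result has value at least $L-m>L/2$, which exceeds $\varphi$ because Case 1 does not apply. Stop.
4. Otherwise, put $\beta=L^3/U^2$. While the current graph has a vertex $v$ with $\mathrm{vol}(B(v,1/4))>\beta$, carve around $B(v,1/4)$ with radius $1/4$ and seed $\beta$. Let $H^-$ be the remaining graph, which is $\beta$-light. If $LP(H^-)\ge L/2$, apply Lemma 6 to $H^-$ and stop. If not, start a new stage with $H=H^-$.

When Lemma 6 is applied, we have $L/\ell>\kappa\varphi$, $L^2/r>\kappa\varphi$ and $\sqrt{L^3/(r\beta)}=\kappa\varphi$. It therefore returns a multiflow of value at least $\varphi$.

In Case 4 we have $1<L\le2m$ and $\beta\le L^3$. Also, $L$ is at least halved from one stage to the next. The running time is thus polynomial.

Suppose that no multiflow is returned. A region carved in Case 4 lies within distance less than $1/2$ of its vertex $v$, so it does not contain both terminals of a net. The edges cut in all stages, together with the multicut of the last graph, thus form a multicut of $G$. It remains to bound the capacity cut in Case 4.

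Each region $X$ has $\mathrm{vol}(X)>\beta$, so Lemma 1 gives $c(\delta(X))\le8\ln(1+L/\beta)\,\mathrm{vol}(X)$. Writing $y=L/U$, the capacity cut in one stage is at most
$$8L\ln(1+L/\beta)=8U\,y\ln(1+y^{-2}).$$
For $y\ge1$, we have $y\ln(1+y^{-2})\le1/y$. For $y<1$, the inequality $1+y^{-2}\le(1+y^{-1/2})^4$ gives $y\ln(1+y^{-2})\le4\sqrt y$. Since $y$ is at least halved at each stage, the total over all stages is at most
$$8U\left(2+\frac4{1-2^{-1/2}}\right)\le128\,U=O(\varphi\sqrt r).\qquad\square$$

We can now state the main result.

**Theorem 1.** *There are an absolute constant $K$ and a deterministic polynomial-time algorithm with the following property. Given an undirected graph $G$ with positive integer capacities and a set of nets, the algorithm computes an integer multiflow $F$ and a multicut $C$ such that*
$$\|C\|\le K\sqrt{r(G)+1}\;\|F\|\le K\sqrt{\gamma(G)+1}\;\|F\|.$$

*Proof.* The statement is trivial if there is no net path, and it follows from [13] if $G$ is a forest. Otherwise, compute a feedback vertex set $R$ of size $r\le2r(G)$, and let $F$ consist of a single net path.

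Apply Lemma 7 with $\varphi=2\|F\|$. If it returns a multiflow, replace $F$ by this multiflow and repeat. Each repetition at least doubles $\|F\|$, so there are at most $1+\log_2c(E)$ calls. The last call returns a multicut of value $O(\sqrt r\,\|F\|)$. □

**Corollary 1.** *MaxIMF and MaxEDP have integrality gap $O(\sqrt{r(G)+1})$, and admit deterministic polynomial-time approximation algorithms with this ratio. The same holds if each net may be routed at most once.*

*Proof.* The first statement follows from $LP(G)\le\|C\|$. For the second, move the terminals of each net to two new leaves attached by edges of capacity 1. This does not change $r(G)$. □

The grid example of [13] shows that both statements are tight up to a constant factor. We recall it in a convenient form. Draw $q$ pairwise crossing chords in a disc, no three through a common point, and let the ends of each chord form a net. Replace each crossing, preserving planarity, by two adjacent vertices of degree 3, so that both chords run through the new edge. All capacities are 1.

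Sending half a unit along each chord shows that $LP(G)\ge q/2$. On the other hand, all degrees are at most 3 and the terminals are leaves, so edge-disjoint net paths are vertex-disjoint. By planarity, only one net can be routed. The graph has $n=q(q+1)$ and $r(G)\le\gamma(G)=(q-1)(q-2)/2$. Hence the worst-case ratio is $\Theta(\sqrt\gamma)$, $\Theta(\sqrt r)$ and $\Theta(\sqrt n)$ in terms of the three parameters.

Our constant $K$ is large, so the bound $2(\gamma+1)$ remains better for small $\gamma$. The bound of [2] also holds when each net must send all its flow along one path. For that variant, a linear dependence on $\gamma$ is unavoidable, as is shown by a single net whose terminals are joined by $\gamma+1$ internally disjoint paths of unit capacity.

## 5 Solving MaxEDP in graphs with a small cyclomatic number

In this section, all capacities are 1. We may assume that $G$ is connected and that $\gamma=\gamma(G)\ge1$.

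We replace each net by $m$ copies, and move the terminals of each copy to two new leaves. This changes neither the optimum nor $\gamma$. (If each net may be routed only once, we make a single copy.) From now on, every terminal is a leaf and belongs to exactly one net.

### 5.1 Reduction to a matching problem

Let $G_0$ be obtained from $G$ by repeatedly deleting vertices of degree 1. Let $W$ be the set of vertices of degree at least 3 in $G_0$. If $G_0$ is a cycle, let $W$ consist of one of its vertices instead. No terminal belongs to $W$.

The edges of $G_0$ split into $q$ paths or cycles with their ends in $W$ and no inner vertex in $W$. We have $q-|W|+1=\gamma$, and either $q=1$ or $2q\ge3|W|$. Hence $q\le3\gamma$.

In $G$, split each vertex of $W$ into leaves, one for each incident edge. We call these leaves *ports*, and the resulting components *pieces*. Every piece is a tree with one or two ports, and exactly $q$ pieces have two.

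A *fragment of net $i$* in a piece $X$ is a directed path of $X$, labelled by $i$ and with at least one edge, such that:

- it starts at $s_i$ or at a port;
- it ends at $s'_i$ or at a port;
- at least one of its ends is a port.

A *state* of $X$ is a set of edge-disjoint fragments in $X$. Ports are leaves, so a state has at most two fragments, and there are polynomially many states.

The *profit* $\pi_X(S)$ of a state $S$ is the sum of two numbers. The first is the number of its fragments that start at a source. The second is the maximum number of edge-disjoint net paths in the forest obtained from $X$ by removing the edges of $S$. Profits are computable in polynomial time by [13].

We now build a weighted multigraph $A$.

- For each $v\in W$ and each net $i$, there are two vertices $v_i^{\rm in}$ and $v_i^{\rm out}$, joined by an *idle* edge of weight 0.
- For each piece $X$, there is a vertex $[X]$. One more vertex is added if needed to make their number even. These vertices are pairwise joined by edges of weight 0.
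- Each nonempty state $S$ of a piece $X$ gives an edge of weight $\pi_X(S)-\pi_X(\emptyset)$. A port arising from $v\in W$ designates $v_i^{\rm in}$ if a fragment of net $i$ ends there, and $v_i^{\rm out}$ if one starts there. If $S$ uses two ports, its edge joins the two designated vertices. If it uses one port, its edge joins the designated vertex to $[X]$.

No loop is created, since two edge-disjoint fragments cannot share a terminal. For each piece $X$ with two ports, the edges of its states receive the *colour* $X$. All other edges are uncoloured. A perfect matching of $A$ is *admissible* if it has at most one edge of each of the $q$ colours.

**Lemma 8.** *The optimum of MaxEDP equals $\sum_X\pi_X(\emptyset)$ plus the maximum weight of an admissible matching. An optimal solution can be recovered in polynomial time from an admissible matching of maximum weight.*

*Proof.* Take a solution of MaxEDP. Direct each path from its source to its sink, and cut it at the vertices of $W$. This defines a state $S_X$ in each piece. Each path meeting $W$ has exactly one fragment that starts at a source, and each other path lies inside a piece. The solution therefore has at most $\sum_X\pi_X(S_X)$ paths.

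If the path of net $i$ visits $v\in W$, the edges of the nonempty states cover each of $v_i^{\rm in}$ and $v_i^{\rm out}$ exactly once. Otherwise they cover neither, and we add the idle edge. The vertices still uncovered are even in number and pairwise joined by edges of weight 0. We thus obtain an admissible matching of weight $\sum_X(\pi_X(S_X)-\pi_X(\emptyset))$.

Conversely, an admissible matching selects at most one nonempty state in each piece. This is enforced by the colour if $X$ has two ports, and by the vertex $[X]$ if it has one. Let $S_X$ be the selected state, or the empty state if none is selected.

For each $v\in W$ and each net $i$, either no selected fragment of net $i$ starts or ends at $v$, or exactly one starts and exactly one ends there. Suppose that a selected fragment starts at $s_i$. Following the successive fragments of net $i$, we never return to a vertex of $W$ and never get stuck at one. We therefore reach $s'_i$.

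Extract a path from each such walk, and add the paths inside the pieces that are counted by the profits. This gives $\sum_X\pi_X(S_X)$ edge-disjoint net paths. □

### 5.2 Finding the matching

We combine Lovász's randomized matching test [16] with inclusion–exclusion over determinants in characteristic 2, as in Björklund [3].

**Lemma 9.** *An admissible matching of maximum weight can be found in time $2^qn^{O(1)}$, with probability at least $1/2$.*

*Proof.* For each colour, add two new vertices joined by two parallel edges of weight 0, one of that colour and one uncoloured. We now seek a perfect matching with *exactly* one edge of each colour. By adding the same constant to all weights, we may assume that the weights $w(e)$ are nonnegative. They remain polynomially bounded integers.

Work over a field of characteristic 2. Give each edge $e$ the monomial $\xi_e\,y^{\chi(e)}z^{w(e)}$, where the $\xi_e$, $y$ and $z$ are indeterminates, and $\chi(e)$ is 1 if $e$ is coloured and 0 otherwise.

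For a set $I$ of colours, let $A_I$ be obtained by deleting the coloured edges whose colour is not in $I$. Let $T_I$ be the symmetric matrix with zero diagonal whose $(u,v)$ entry is the sum of the monomials of the edges joining $u$ and $v$ in $A_I$. Its determinant is the square of its Pfaffian, so
$$\det T_I=\sum_M y^{2\chi(M)}z^{2w(M)}\prod_{e\in M}\xi_e^2,$$
where $M$ ranges over the perfect matchings of $A_I$.

In $\sum_I\det T_I$, a matching that uses $h$ distinct colours appears $2^{q-h}$ times. It survives exactly when $h=q$. Distinct matchings have distinct monomials. Hence the coefficient of $y^{2q}z^{2t}$ is a nonzero polynomial in the $\xi_e$ if and only if some perfect matching of weight $t$ has exactly one edge of each colour.

We test this by giving the $\xi_e$ random values in a finite field and extracting the coefficient by interpolation in $y$ and $z$. One test takes time $2^qn^{O(1)}$.

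We first find the largest $t$ that passes the test. We then scan the edges, deleting an edge whenever the test for $t$ still passes without it. If all the tests are correct, the remaining edges form the required matching. There are polynomially many tests, so by the Schwartz–Zippel lemma [18], a field of sufficiently large polynomial size makes them all correct with probability at least $1/2$. □

We check the matching before using it, and return the empty solution if it is not admissible. Since $q\le3\gamma$, Lemmas 8 and 9 give:

**Theorem 2.** *In undirected graphs with cyclomatic number $\gamma$, MaxEDP has a randomized algorithm running in time $8^\gamma n^{O(1)}$. Its output is always feasible, and is optimal with probability at least $1/2$.*

In particular, MaxEDP is solvable in randomized polynomial time when $\gamma=O(\log n)$, for any number of nets. The corresponding deterministic result of [2] requires $\gamma=O(\sqrt{\log n})$ and a fixed number of nets.

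Unless $\mathcal{NP}=\mathcal{RP}$, Theorem 2 extends neither to the parameter $r(G)$ nor to general capacities. Indeed, MaxEDP is $\mathcal{NP}$-hard when $r(G)=1$ [9], and MaxIMF is $\mathcal{NP}$-hard in trees [13].

## 6 Conclusion

In undirected graphs, the worst-case ratio between the minimum multicut and the maximum integer multiflow grows as the square root of the cyclomatic number. The same is true of the smaller parameter $r(G)$, and solutions meeting the bound can be computed in polynomial time. In addition, MaxEDP has a randomized algorithm whose running time is single-exponential in the cyclomatic number.

Two questions remain. The best constant in Theorem 1 is unknown, and is surely much smaller than ours. We also do not know whether MaxEDP has a deterministic fixed-parameter algorithm for the parameter $\gamma$. Randomness is used only in Lemma 9, so it would be enough to find a maximum-weight admissible matching deterministically in time $g(q)\,n^{O(1)}$, for some computable function $g$.
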